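\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cst}{\mathrm{const}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Rank Bounds for Dual-IMU Relative Localization\\ with Relative Position Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many state directions a Dual-IMU system can lose when only the relative position is measured and all four IMU biases are unknown. Existing analysis lists unobservable directions for selected special motions, and none for general motion. We instead bound the unobservable subspace of the linearized system along every smooth motion. Unless the target is in permanent free fall, its dimension is at most ten. If, in addition, the relative rotation is not about a fixed axis, its dimension is at most seven. Both bounds are attained. In particular, we construct a periodic motion in which both agents rotate about all three axes, also relative to each other, and yet the six gyroscope bias components and the relative yaw are unobservable. Hence, outside free fall, full rotational excitation guarantees rank 14 out of 21, and no more.
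\end{abstract}

\section{Introduction}

Two mobile agents, such as aircraft in formation or a headset and a vehicle, can be localized with respect to each other by placing one inertial measurement unit (IMU) on each. In many applications the only other measurement is the position of one agent, the target, in the frame of the other, the reference. The relative orientation and the four IMU biases must then be inferred from the motion.

Lai, Guo and Wu~\cite{lai} proved that this Dual-IMU system is locally weakly observable. They also tabulated unobservable directions for many classes of motion. Their tables list up to ten directions without relative rotation, six with single-axis relative rotation, and four with unconstrained relative rotation. For general motion (their Cell VII-S) they list none.

These results, however, give no guarantee for a given trajectory. Local weak observability says that suitable inputs separate nearby states. The tables rest on sufficient conditions, which show that certain directions are lost but not that the others are kept. A guarantee requires a lower bound on the rank of the observability matrix that holds for all motions in a class.

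In this paper, we find the best such bound for each type of relative rotation. Our contributions are:
\begin{itemize}
\item We prove that the linearized system has rank at least 14 out of 21 along every smooth motion whose relative rotation is not about a fixed axis and whose target is not in permanent free fall.
\item We construct two motions in the general-motion cell of~\cite{lai} with rank exactly 14. One is a pair of aerobatic rolling circles, on which the relative yaw is ambiguous even in the nonlinear system.
\item We give the sharp bounds for the remaining rotation types and for free fall. For single-axis relative rotation, the largest number of unobservable directions is ten rather than six.
\end{itemize}

\section{Related Work}

For a single agent, the dependence of observability on the maneuver is well studied. Hong et al.~\cite{hong} treated GPS-aided navigation, and Wu et al.~\cite{wualign} treated strapdown alignment. Hesch et al.~\cite{hesch} and Wu and Roumeliotis~\cite{wu} obtained unobservable directions of visual-inertial systems as null vectors of the linearized observability matrix. We use the same definition.

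For two agents, Martinelli~\cite{mart18} showed that the relative state and all biases are observable even from bearings alone. He later examined singularities and minimal cases of the cooperative problem~\cite{mart20}. The closest work to ours is~\cite{lai}, whose model we adopt. Xia and Pei~\cite{xia} showed that relative rotation makes the biases observable when visual markers supply the relative pose. Melis et al.~\cite{melis} considered relative position measurements with \emph{bias-free} IMUs. They proved uniform observability when the target's specific force is persistently exciting in the inertial frame, and left biases to future work. Our periodic example satisfies their condition, so that condition does not suffice with biases.

To our knowledge, none of these works determines the worst-case rank of the biased system with position measurements only. Our examples are built from one-parameter groups, which Kelly et al.~\cite{kelly} used to hide a measurement delay in single-agent navigation. Our bounds use two classical facts~\cite{ahlfors}. An entire function of exponential type without zeros has the form $ae^{b\tau}$ (Hadamard). An algebraic function has a convergent fractional power series at infinity (Puiseux).

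\section{Dual-IMU System and Its Unobservable Subspace}

\subsection{System State and Motion}

Let $R_1,R_2$ be the global orientations of the reference and target IMU. Let $u$ be the target's position minus the reference's, and let $f$ be the target's specific force (acceleration minus gravity), both in the global frame. A \emph{motion} is any $C^\infty$ choice of $(R_1,R_2,u,f)$ on a time interval $J$. Permanent free fall means $f\equiv0$. Primes denote time derivatives, and $[a]_\times$ is the cross-product matrix.

The 21-dimensional state consists of the relative position $p=R_1^Tu$, the relative velocity $v=p'$, the relative orientation $C=R_1^TR_2$, and four constant biases. Only $p$ is measured. The relative angular velocity $\omega_r$ is defined by $C'=[\omega_r]_\times C$.

Consider constant vectors $c_1,c_2$ with
\begin{equation}
R_1(t)c_1=R_2(t)c_2\quad\text{for all }t.\label{pair}
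\end{equation}
A vector $c_1$ belongs to such a pair exactly when $\omega_r\times c_1\equiv0$. So the dimension $\alpha$ of the space of pairs is 3 if there is \emph{no relative rotation}. It is 1 if $\omega_r\not\equiv0$ stays on a line through the origin (\emph{single-axis}), and 0 otherwise (\emph{multi-axis}).

\subsection{Null-Space Equations}

The unobservable subspace $\cN$ consists of the solutions of the noise-free error-state equation, linearized along the motion, whose position error vanishes on $J$. We write $d=\dim\cN$. The observability matrix, taken over all times in $J$, has rank $21-d$.

Let $b_j$ and $c_j$ be the gyroscope and accelerometer bias errors of IMU $j$. Let $\theta(t)$ be the relative orientation error in the global frame. Then $\cN$ is the space of $\xi=(\theta,b_1,b_2,c_1,c_2)$ satisfying
\begin{align}
\theta'&=R_1b_1-R_2b_2,\label{n1}\\
0&=(R_1b_1)'\times u+2(R_1b_1)\times u'+\theta\times f+R_1c_1-R_2c_2.\label{n2}
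\end{align}
The derivation is in Appendix A.

\section{Rank Bounds under Arbitrary Motion}

\begin{theorem}\label{main}
Every motion satisfies $d\le9+\alpha$. If $f\not\equiv0$, then $d\le10$. If $f\not\equiv0$ and the relative rotation is multi-axis, then $d\le7$. Every entry in the last two columns of Table~\ref{tab1} is attained.
\end{theorem}

\begin{table}[ht]
\caption{Largest Number of Unobservable Directions with Only Relative Position Measured}\label{tab1}
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Relative rotation&Largest count listed in \cite{lai}&Maximum for $f\not\equiv0$&Maximum for $f\equiv0$\\\hline
None&10&10&12\\
Single-axis&6&10&10\\
Multi-axis&4&7&9\\
Multi-axis, within Cell VII-S of \cite{lai}&0&7&\\\hline
\end{tabular}
\end{table}

The main difficulty is the bound $d\le7$. We split off the three components of $b_1$ and study the solutions with $b_1=0$, which do not involve $u$. These form a space of dimension at most four, except for one family of motions where the dimension is five (Appendix C). In that family, the three components of $b_1$ cannot all be lost (Appendix D). Appendix B assembles the proof.

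The loss is specific to position-only sensing. If $C$ is also measured, then $\theta\equiv0$, and \eqref{n1}--\eqref{n2} give $d=0$ whenever $\alpha=0$.

\section{Motions that Attain the Bounds}

Throughout this section $z=(0,0,1)$.

\subsection{Special Motions}

If $f=u=0$, then \eqref{n2} reduces to \eqref{pair}, so $d=9+\alpha$. Two agents at rest have ten unobservable directions~\cite[Cell I-K]{lai}.

For single-axis rotation, take $R_1=I$, $R_2=\exp(t[z]_\times)$, $f=z$ and $u=-t^2z/4$. The general solution of \eqref{n1} is
\[
\theta=\theta_0+tb_1-R_2(b_2\times z)-t(b_2\cdot z)z .
\]
In \eqref{n2}, the Coriolis term $2b_1\times u'$ cancels $tb_1\times z$. The remaining terms cancel for $c_1=z\times\theta_0$ and $c_2=b_2-(b_2\cdot z)z$. Adding the pair $c_1=c_2=z$ gives $d=10$. This motion lies in Cell I-H of~\cite{lai}, where four directions are listed.

\subsection{General Motion}

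For $t\ge0$, let $s=1+\gamma t$, $\tau=\int_0^t dt/s$ and $G=\exp(\tau[z]_\times)$. Consider
\begin{equation}
R_j=G\exp(\tau\nu[n_j]_\times),\qquad u=sGu_0,\qquad f=Gf_0/s.\label{family}
\end{equation}

\begin{itemize}
\item Rolling circles:
\begin{itemize}
\item[-] \textit{Parameters:} $\gamma=0$, $\nu=\frac45$, $n_1=(1,0,0)$, $n_2=\frac1{17}(-8,15,0)$, $u_0=(60,44,-192)$, $f_0=(-60,-32,51)$.
\item[-] \textit{Interpretation:} In units where gravity is $-51z$, the agents fly level circles of radii 12 and 68 about a common axis. Each rolls about its direction of travel four times in five turns. A common constant climb rate turns the circles into helices and does not change $\cN$.
\item[-] \textit{Excitation:} The body angular velocities are $\nu n_j+\exp(-t\nu[n_j]_\times)z$, and $\omega_r=\nu\exp(-t\nu[n_1]_\times)(n_2-n_1)$. Each of these three signals spans $\R^3$ on every interval. The relative velocity sweeps a plane. The average of $ff^T$ over a turn is positive definite, which is the condition of~\cite[Lemma 1]{melis}.
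\end{itemize}
\item Spiral:
\begin{itemize}
\item[-] \textit{Parameters:} $\gamma=\nu=1$, $n_1=(1,0,0)$, $n_2=-z$, $u_0=(12,-3,-5)$, $f_0=20z$.
\item[-] \textit{Interpretation:} A tumbling reference spirals away from a non-rotating target whose thrust decays.
\item[-] \textit{Excitation:} The reference angular velocity, $\omega_r$, and the relative velocity $v=\exp(-\tau[n_1]_\times)(12,-8,-2)$ each span $\R^3$ on every interval.
\end{itemize}
\end{itemize}
Neither motion meets any of the special constraints of~\cite{lai}, so both belong to Cell VII-S.

\begin{theorem}\label{ex}
For both motions, $d=7$ on every time interval. The map $\xi\mapsto(b_1,b_2)$ sends $\cN$ onto $\R^6$, and its kernel is spanned by a solution with $\theta\equiv z$.
\end{theorem}

The null vectors are given in Appendix E. Thus no nonzero linear combination of the gyroscope biases is observable in the linearized system. This is consistent with local weak observability, but it shows that the zero entry for general motion cannot be read as a guarantee. The next statement describes the effect on the nonlinear problem.

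\begin{proposition}\label{cons}
Consider the rolling circles with noise-free IMU readings.
\begin{enumerate}
\item For all but two angles, turning the target's orientation about $z$ by that angle is compatible with exactly the same IMU readings and relative positions at all times.
\item Let $p$ be measured at finitely many fixed times with independent $N(0,\sigma^2I)$ noise. Fix a neighborhood of the true initial state and a nonzero linear combination of the six gyroscope biases. There is $c>0$ such that, for small $\sigma$, every estimator of this combination has worst-case root mean square error at least $c\sqrt\sigma$ over the neighborhood.
\end{enumerate}
\end{proposition}

\section{Conclusions}

We determined the largest unobservable subspace of the linearized Dual-IMU system with relative position measurements, for each type of relative rotation. Outside permanent free fall, multi-axis relative rotation lowers the maximum from ten to seven. The value seven remains attainable when both agents rotate about all three axes and the target's specific force is persistently exciting. A guarantee of full observability must therefore use more than these excitation conditions, or add a measurement such as the relative orientation.

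\section{Appendix}

Symbols introduced within a case or an appendix are local to it, except for the spaces defined in Appendix B.

\subsection*{Appendix A: Derivation of the Null-Space Equations}

Let $\omega_j$ be the body angular velocities, $a_2=R_2^Tf$, and $\delta\theta=R_2^T\theta$. If the position error vanishes, so does the velocity error. The error-state equation of~\cite[Sect. III-B]{lai} then reduces to
\[
\delta\theta'=-\omega_2\times\delta\theta+C^Tb_1-b_2,\qquad 0=-C(a_2\times\delta\theta)-Kb_1+c_1-Cc_2,
\]
where $Kb_1=\omega_1\times(p\times b_1)+(\omega_1\times p+2v)\times b_1$. The first equation is \eqref{n1}. Put $\Omega=R_1\omega_1$ and $w=R_1b_1$. Then $R_1v=u'-\Omega\times u$ and $w'=\Omega\times w$, so the Jacobi identity gives $R_1Kb_1=u\times w'+2u'\times w$. Multiplying the second equation by $R_1$ gives \eqref{n2}.

\subsection*{Appendix B: Proof of the Rank Bounds}

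Let $\cN_0\subset\cN$ be the subspace $b_1=0$. With $b=-b_2$, its equations are
\begin{equation}
\theta'=R_2b,\qquad f\times\theta=R_1c_1-R_2c_2.\label{red}
\end{equation}
Let $\cZ$ and $\cW$ be the kernel and image of $\xi\mapsto(c_1,c_2)$ on $\cN_0$. Let $\mathcal V$ be the space of functions $\theta$ occurring in $\cN_0$. Then
\[
d\le3+\dim\cN_0,\qquad\dim\cN_0=\dim\cZ+\dim\cW=\alpha+\dim\mathcal V .
\]
Since $\theta$ is determined by $\theta(t_0)$ and $b$, we have $\dim\mathcal V\le6$ and $d\le9+\alpha$. We need two further facts.

(F1) \emph{If $f(t_0)\ne0$ and $\omega_r(t_0)=0$, then $\dim\mathcal V\le4$.} Suppose $\theta(t_0)=0$. Differentiating $R_2^T(f\times\theta)=C^Tc_1-c_2$ at $t_0$ gives $f\times R_2b=0$, which confines $b$ to a line.

(F2) \emph{On an interval where $f\neq0$, the solutions of $\theta'=R_2b$ that are parallel to $f$ form a space of dimension at most two.} Indeed, $\theta=rf$ is determined by $r$ and $r'$ at one time. In particular, $\dim\cZ\le2$.

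If $f\not\equiv0$ and $\alpha=3$, (F1) gives $d\le10$. For $\alpha\le1$ this bound is already proved. The last bound rests on the following lemma, proved in Appendices C and D.

\begin{lemma}\label{local}
If $f\ne0$ and $\omega_r\times\omega_r'\ne0$ at some time, then $d\le7$.
\end{lemma}

Suppose $\alpha=0$, $f\not\equiv0$ and $d\ge8$, so that $\dim\cN_0=\dim\mathcal V\ge5$. Let $J_0$ be a connected component of $\{f\ne0\}$. By (F1), $\omega_r\ne0$ on $J_0$. By Lemma~\ref{local}, its direction is constant there. Hence a nonzero pair $(c_1^*,c_2^*)$ satisfies \eqref{pair} on the closure of $J_0$ in $J$.

Since $\alpha=0$, we have $J_0\ne J$. So $J_0$ has an endpoint $t_0\in J$ with $f(t_0)=0$. By \eqref{red}, $\cW$ lies in the three-dimensional space $\{c_1=C(t_0)c_2\}$. Counting dimensions, $\cW$ equals this space and $\dim\cZ=2$. Thus some $\xi\in\cN_0\setminus\cZ$ has accelerometer part $(c_1^*,c_2^*)$, and its $\theta$ is parallel to $f$ on $J_0$. As $\alpha=0$, the map $\xi\mapsto\theta$ is injective. So $\xi$ and $\cZ$ give three independent solutions parallel to $f$, contradicting (F2). \hfill$\square$

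\subsection*{Appendix C: Solutions without Reference Gyroscope Error}

Assume that $f\neq0$ and $\omega_r\times\omega_r'\ne0$ on an open interval $I$, and that $d\ge8$. Then $\dim\cN_0\ge5$, and
\begin{equation}
\text{no nonzero pair satisfies \eqref{pair} on any subinterval of }I.\tag{M}
\end{equation}
In particular, $\xi\in\cN_0$ is determined by $\theta$ on any subinterval. We keep the solution spaces fixed and shrink $I$ freely. The form of \eqref{red} is preserved by constant rotations of the frames and by affine changes of time.

Write $f=\mu e$ with $\mu=|f|$. By \eqref{red}, the curve $(R_1^Te,-R_2^Te)$ lies in $\cW^\perp$. It has constant norm, and it is nonconstant by (M). So $\dim\cW\le4$. Hence either $\dim\cW=4$, or $\dim\cW=3$ and $\dim\cZ=2$. We distinguish three cases.

\subsubsection*{1) The case $\dim\cW=4$ is impossible}\mbox{}

The form $|x|^2-|y|^2$ vanishes on infinitely many lines of the plane $\cW^\perp$, hence on all of it. So $\cW^\perp=\{(Py,-y):y\perp z\}$ for some unit vector $z$ and orthogonal matrix $P$. We may choose $\det P=-1$. The improper matrix $R_2^TR_1P$ fixes $R_2^Te$, so it is a reflection $I_3-2\sigma\sigma^T$ with a smooth unit vector $\sigma(t)$. Put $m=R_2\sigma$, which is orthogonal to $f$. With $c=-2P^Tc_1$ and $hz=P^Tc_1-c_2$, \eqref{red} becomes
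\begin{equation}
f\times\theta=(c\cdot\sigma)m+hR_2z,\label{refl}
\end{equation}
and $(c,h)$ takes every value in $\R^4$. By (M), $\sigma$ spans $\R^3$ on every subinterval.

\emph{Step 1: A moving frame.} The subspace $\mathcal U=\{h=0\}$ of $\cN_0$ has dimension at least four. On $\mathcal U$ we have $\theta\perp m$. For $c\ne0$ this holds because $c\cdot\sigma\ne0$ on a dense set, and for $c=0$ because $\theta\parallel f$.

The kernel of $b$ on $\mathcal U$ consists of constant $\theta$. If it had dimension two or more, $m$ would be constant. Then $b\cdot\sigma=\theta'\cdot m=0$ would force $b=0$ on $\mathcal U$, and $\dim\mathcal U\le2$. So the kernel is spanned by one constant unit vector $k\perp m$, and $b$ maps $\mathcal U$ onto $\R^3$.

Put $l=k\times m$, so that $m'=-\gamma l$ and $l'=\gamma m$ for a function $\gamma$. On $\mathcal U$ write $\theta=(b\cdot X)l+\zeta k$, where $X(t)$ does not depend on $\xi$. The equation $\theta'=R_2b$ gives $\sigma=\gamma X$ and $R_2^Tl=X'$. Hence $X\cdot X'=0$, and $\gamma$ is a nonzero constant. Rescale time so that $\gamma=1$. Then $R_2^T$ maps $(m,l,k)$ to $(\sigma,T,N):=(\sigma,\sigma',\sigma\times\sigma')$, and $\zeta'=b\cdot N$.

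Write $f=f_1l+f_2k$. On $\mathcal U$, \eqref{refl} reads $f_1\zeta-f_2\,b\cdot\sigma=c\cdot\sigma$. The solution $\theta=k$ gives $f_1=c_0\cdot\sigma$ for a constant $c_0$. Choosing solutions linearly in $b$, say $\zeta=b\cdot Z$ and $c=M^Tb$, gives
\begin{equation}
f_1Z-f_2\sigma=M\sigma,\qquad Z'=N.\label{MZ}
\end{equation}
Subtracting elements of $\mathcal U$ from a solution with $h=1$, we obtain one with $b=0$ and constant $\theta\perp k$. After a time shift, this $\theta$ is a nonzero multiple of $m\cos t+l\sin t$. Absorb the multiple into $z$, and put $A=\sigma\cdot z$ and $B=N\cdot z$. The $l$ and $k$ components of \eqref{refl} give
\begin{equation}
A'=f_2\cos t,\qquad B=-f_1\cos t.\label{AB}
\end{equation}
If $B\equiv0$, then $\sigma$ stays in a plane containing $z$. So we may assume $B\ne0$. Put $s=\sigma/f_1$ and $g=f_2/f_1=-A'/B$. Then $Z=Ms+g\sigma$ and $z=A\sigma+B(N-gT)$. Differentiating $Z$ yields
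\begin{equation}
Ms'=z/B-(g'+A/B)\sigma,\qquad c_0\cdot s'=0.\label{star}
\end{equation}
Define a constant matrix $L$ by $Lx=c_0\times M^T(z\times x)$.

\emph{Step 2: $L=0$ is impossible.} Here $M^T$ maps $z^\perp$ into $\R c_0$, so $Ms'\parallel z$. By \eqref{star}, $(A'/B)'=A/B$. Write $T'=-\sigma+\kappa N$ and $N'=-\kappa T$, so that $A''=-A+\kappa B$ and $B'=-\kappa A'$. The last three identities give $\kappa(A'^2+B^2)=2AB$. As $A'^2+B^2=|z|^2-A^2$, the ratio $B/(|z|^2-A^2)$ is constant.

In spherical coordinates about $z$, this says that the longitude of $\sigma$ has a constant rate $a\ne0$ (Seiffert's spiral). The colatitude $\phi$ satisfies $\phi'^2=1-a^2\sin^2\phi$. On a subinterval, either $\phi$ is constant or $\phi''=-a^2\sin\phi\cos\phi$. In both cases $\sigma$ extends analytically to $\R$. With $r=\sin\phi$, \eqref{AB} becomes
\[
a|z|r^2=-(c_0\cdot\sigma)\cos t .
\]
At $t=\pi/2$ we get $r=0$, so $\phi$ is not constant. The left side has a double zero there, which forces $c_0\perp z$. Dividing by $r$ gives $r=\cst\cdot\cos(at+\delta)\cos t$. But $r''=-(1+a^2)r+2a^2r^3$, and the frequency $3(|a|+1)$ occurs only in $r^3$. This is a contradiction.

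\emph{Step 3: $L\ne0$ is impossible.} Since $s$ spans $\R^3$, we may assume $Ls\ne0$. By \eqref{star}, the nonzero vector $s'$ is orthogonal to $c_0$ and to $M^T(z\times s)$. So there is a parameter $\tau$, with derivative denoted by a dot, such that $\dot s=Ls$. Then $s=e^{\tau L}s_0$ extends to complex $\tau$. Using the bilinear dot product, put
\[
Q=s\cdot s,\qquad E=\det(s,\dot s,z),\qquad Y=\det(s,\dot s,M\dot s)/E^2 .
\]
On the real interval, $Q=f_1^{-2}$ and $s\times\dot s=\dot t\,QN$. By \eqref{AB} and \eqref{star}, $E^2=\dot t^2Q\cos^2t\neq0$ and $E^2Y=\dot t^2Q$. Hence $Y=\sec^2t$ is nonconstant. Since $Lz=0$, we have $E=E_0e^{\tau\operatorname{tr}L}$, so $Y$ is entire of exponential type. Differentiating $Y=\sec^2t$ and expanding $|s\times\dot s|^2$ give
\begin{equation}
Q\dot Y^2=4E^2Y^3(Y-1),\qquad\dot Q^2=4Q(\dot s\cdot\dot s-E^2Y).\label{entire}
\end{equation}
Both identities hold for all complex $\tau$.

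Suppose $Y$ has a zero of order $j\ge1$. By the first identity, $Q$ has a zero of order $j+2$ there. Then $\dot Q^2/Q$ vanishes, and the second identity gives $s\cdot s=s\cdot\dot s=\dot s\cdot\dot s=0$. But $s$ and $\dot s$ are independent because $E\ne0$, and a nondegenerate form on $\mathbb C^3$ cannot vanish on a plane.

So $Y$ has no zeros and is a nonconstant exponential. Then $Y-1$ has a simple zero. By the first identity, $Q$ has a simple zero at the same point. This contradicts the second identity.

\subsubsection*{2) The case $\dim\cW=3$, $\dim\cZ=2$, $e'\not\equiv0$ is impossible}\mbox{}

Assume $e'\ne0$ on $I$. Then $b$ is injective on $\cZ$. Choose a basis $\theta_j=r_je$ of $\cZ$ whose vectors $b^j$ are orthonormal, and put $r=(r_1,r_2)$. From $R_2b^j=r_j'e+r_je'$, the vectors $r'$ and $|e'|r$ are orthonormal in $\R^2$. So $|r|$ and $|e'|$ are constant. Rescale time so that $|e'|=1$; then $r''=-r$.

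Put $l=e'$ and $n=e\times l$, so that $l'=-e+\kappa n$ and $n'=-\kappa l$. We have $R_2^Te=\sum r_j'b^j$ and $R_2^Tl=\sum r_jb^j$, and $R_2^Tn$ is constant. Hence the components $(X,Y,h_2)$ of $R_2c_2$ in the frame $(e,l,n)$ satisfy $X'=-Y$, $Y'=X$ and $h_2'=0$.

The solutions with $R_2b=\beta n$ form a three-dimensional complement $\mathcal S$ of $\cZ$. Writing $\theta=xe+yl+wn$, \eqref{red} becomes
\begin{gather}
x'=y,\qquad y'=-x+\kappa w,\qquad w'=-\kappa y+\beta,\label{xyw}\\
R_1c_1=Xe+(Y-\mu w)l+(h_2+\mu y)n.\label{Rc}
\end{gather}

\emph{Step 1: $c_1$ is injective on $\mathcal S$.} A nonzero solution with $c_1=0$ has $X=Y=w=0$, $\mu y=-h_2\ne0$, $y''=-y$ and $\kappa y=\beta$. After a time shift, $I\subset(0,\pi)$, and $\mu$ and $\kappa$ are constant multiples of $1/\sin t$. All solutions of \eqref{xyw} then extend analytically to $(0,\pi)$, and so does the identity
\[
X^2+(Y-\mu w)^2+(h_2+\mu y)^2=|c_1|^2 .
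\]
Thus $y,w\to0$ as $t\to0$, for every element of $\mathcal S$. However, solutions with $\beta=0$ have constant inner products, and $\mathcal S$ contains two orthonormal ones. They cannot both approach the $x$ axis.

\emph{Step 2: Reduction to one function.} Now $c_1$ takes every value on $\mathcal S$. The unit vector $a=R_1^Te$ satisfies $a\cdot c_1=X$, so $a''=-a$. In the orthonormal frame $(a,-a',a'\times a)$, whose last vector is constant, $c_1$ has components $(X,Y,h_1)$. The matrix $R_1$ maps this frame to $(e,l,n)$ turned about $e$ by an angle $\phi(t)$. By (M), we may assume $\sin\phi\ne0$. Put $q=\cot(\phi/2)\ne0$, $F=Y+qh_1$ and $H=h_1+h_2$. Then \eqref{Rc} gives
\[
(1+q^2)w=2F/\mu,\qquad y=qw-H/\mu .
\]
If $w\equiv0$, then $R_1c_1=R_2c_2-Hn$, so $\xi=0$ by (M). Since $w'=-\kappa qw+\kappa H/\mu+\beta$, it follows that $(w(t),H,\beta)$ are coordinates on $\mathcal S$ for each fixed $t$.

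Take $H=0$ and put $P=\kappa(1+q^2)-q'$. Then $x=Pw-q\beta$, and $x'=y$ reads
\[
(P'-\kappa qP)w+(P-q')\beta=qw .
\]
Comparing coefficients gives $\kappa=2q'/(1+q^2)$ and $q''=q+2qq'^2/(1+q^2)$. So $q$ is nonconstant, and
\begin{equation}
q'^2=D(1+q^2)^2-(1+q^2)\label{ell}
\end{equation}
for a constant $D>0$. Moreover $(2F/\mu)'=(1+q^2)\beta$. Taking $\beta=0$ shows that $\mu\in\spn\{\cos t,\sin t,q\}$. Taking $\beta=2$ gives an $F$ in the same span with
\begin{equation}
F'\mu-F\mu'=(1+q^2)\mu^2.\label{wr}
\end{equation}

\emph{Step 3: Poles.} If $D\ne1$, the quartic in \eqref{ell} has simple roots, so $q$ is an elliptic function. If $D=1$, then $q=\pm1/\sinh(t-t_1)$. In both cases $q$ is meromorphic, and it has simple poles of residue $\pm D^{-1/2}$ with arbitrarily large imaginary part.

If $\mu$ involves $q$, the right side of \eqref{wr} has a pole of order four, while the left side has order at most three. So $\mu$ is a nonzero real sinusoid. Comparing double poles in \eqref{wr} then gives $|\mu|\le|h_1|\sqrt D$ at every pole of $q$. This is false when the imaginary part is large.

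\subsubsection*{3) The case $\dim\cW=3$, $\dim\cZ=2$, $e$ constant}\mbox{}

Some element of $\cZ$ has $0\ne R_2b\parallel e$. So we may take $R_2$ to be the rotation about $e$ by an angle $\phi(t)$. Identify $e^\perp$ with $\mathbb C$, and mark components in this plane by a subscript $h$.

By \eqref{red}, $(R_1^Te)\cdot c_1$ is constant. By (M), $R_1^Te$ is a nonconstant curve on a sphere, so it does not lie on a line. Hence the possible $c_1$ span at most one dimension. If $c_1=0$, then $c_2\perp e$. Since $\dim\cW=3$, every $c_2\perp e$ occurs with $c_1=0$, and some solution has $c_1\ne0$.

The solutions with $c_1=0$ have $\theta_h=ic_{2h}e^{i\phi}/\mu$. Therefore $(e^{i\phi}/\mu)'=\chi e^{i\phi}$ for a constant $\chi$, that is, $(1/\mu)'=\re\chi$ and $\phi'=\mu\im\chi$. For the solution with $c_1\ne0$, the quantity $(R_1c_1)_h=i\mu\theta_h+e^{i\phi}c_{2h}$ has constant modulus.

If $\chi=0$, then $\mu$ and $R_2$ are constant and $\theta_h$ is affine in $t$. So $R_1c_1$ is constant, contradicting (M). Hence $\chi\ne0$, and integrating $\theta_h'=e^{i\phi}b_h$ gives
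\[
(R_1c_1)_h=\mu a_0+e^{i\phi}a_1
\]
with constants $a_0,a_1$. Here $a_0\ne0$ by (M). If $\re\chi\ne0$, the modulus stays constant under analytic continuation toward the pole of $\mu$, which is impossible. So $\mu$ is constant, $\phi'$ is a nonzero constant, and $a_1=0$.

We conclude that $f$ is constant, the target spins uniformly about $f$, and the reference rotates about a fixed axis $n\nparallel f$. Also $\dim\cN_0=5$, and $b_2$ takes every value on $\cN_0$.

\subsection*{Appendix D: Exclusion of the Remaining Family}

In this family, $d\ge8$ implies that every $b_1$ occurs in a solution with $b_2=0$. We show that this is impossible.

\subsubsection*{1) Reduction to a scalar equation}\mbox{}

Identify $n^\perp$ with $\mathbb C$ so that $n\times$ acts as $i$. Scale $f,u,c_1,c_2$ together so that $f$ projects to $1$. We may take $R_1$ to act on this plane as $E=e^{i\psi(t)}$, with $\psi'\ne0$ by (M). Let $U$ be the projection of $u$, and let $\Theta'=E$.

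Let $\varpi\ne0$ be the target's spin rate. Up to constants, the projection of $R_2c_2$ is $A_+ae^{i\varpi t}+A_-\bar ae^{-i\varpi t}$, where $A_\pm=(n\cdot e\pm1)/2\ne0$ and $a\in\mathbb C$ depends on $c_2$. Up to a constant, its $n$ component is a nonzero multiple of $\re(ae^{i\varpi t})$.

For $b_1=n$, the $n$ component of \eqref{n2} gives $a=0$. After a time shift, the projection gives
\begin{equation}
2U'=-T+2\beta E,\qquad T=t+i\eta,\label{U}
\end{equation}
with constants $\eta\in\R$ and $\beta\in\mathbb C$. For $b_1=B\in\{1,i\}$, the two parts of \eqref{n2} are
\begin{align}
\Lambda(t)B+\cst+\cst\cdot E&=A_+a_Be^{i\varpi t}+A_-\bar a_Be^{-i\varpi t},\label{pl}\\
\im(\bar B\Gamma)+\cst&=n\cdot R_2c_2,\qquad\Gamma:=\bar E(2U'-i\psi'U)+\bar\Theta,\label{ax}
\end{align}
where $\Lambda$ does not depend on $B$.

If $\psi'$ were constant, \eqref{ax} would be an identity between exponential polynomials. Its right side is bounded, whereas \eqref{U} makes $\Gamma$ grow like $t^2$. So $\psi'$ is not constant.

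Add \eqref{pl} for $B=1$ to $i$ times \eqref{pl} for $B=i$; this removes $\Lambda$. Unless $a_1=a_i=0$, the resulting right side is nonconstant. Then $E$ would be a Laurent polynomial in $e^{i\varpi t}$ of modulus one, hence a monomial, and $\psi'$ would be constant. So $a_1=a_i=0$, and $\Gamma$ is constant.

Let dots denote $d/d\psi$, and put
\[
\rho=1/\psi'=\dot t,\qquad\lambda=\rho'=\dot\rho/\rho,\qquad m=\dot\lambda=\rho\rho'',\qquad H=U/\rho .
\]
Then $\Gamma'=0$ and \eqref{U} become $\dot H=T+iH$ and $\beta E=(\lambda+i)H+\frac32T$. Applying $d/d\psi-i$ to the latter gives
\[
mH=-Q,\qquad Q=Q_1+iQ_2=(\lambda-\tfrac i2)T+\tfrac32\rho .
\]
If $m\equiv0$, then $Q_2=\eta\lambda-t/2$ vanishes with $\lambda$ constant, which is absurd. So assume $m\ne0$. If $Q_2\equiv0$, then $H$ is real, and $\dot H=T+iH$ gives $t\equiv0$. So assume $Q_2\ne0$. Differentiating $mH=-Q$ gives
\begin{equation}
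(\dot m/m+i)Q=2mT+\tfrac12(5\lambda-i)\rho.\label{G}
\end{equation}
The imaginary parts of \eqref{G}, and of \eqref{G} multiplied by $\bar Q$, are
\begin{align}
Q_2\,\dot m/m&=2\eta m-\lambda t-2\rho-\eta/2,\label{e0}\\
Dm&=N,\label{e1}
\end{align}
where $S=t^2+\eta^2$, $D=S+3\eta\rho$, and
\[
N=(S+\tfrac52\eta\rho)\lambda^2+\tfrac94t\rho\lambda+3\rho^2+\tfrac74\eta\rho+\tfrac14S .
\]
Regard $N$ as a polynomial in $(t,\rho,\lambda)$, with subscripts for partial derivatives, and put
\[
P=N_t+\lambda N_\rho=\tfrac52\eta\lambda^3+\tfrac{17}4t\lambda^2+\tfrac14(33\rho+7\eta)\lambda+\tfrac12t .
\]
Differentiate \eqref{e1} and eliminate $\dot m$ by \eqref{e0}. This gives
\[
\rho Q_2P=m\big[2\eta N-D(\lambda t+2\rho+\tfrac\eta2)-Q_2\big(N_\lambda-\rho(2t+3\eta\lambda)\big)\big].
\]
The bracket expands to $3\rho Q_2(\eta\lambda+\frac54t)$. Hence
\begin{equation}
P=3(\eta\lambda+\tfrac54t)m.\label{e2}
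\end{equation}

\subsubsection*{2) The function $\rho(t)$ is algebraic}\mbox{}

By \eqref{e1} and \eqref{e2}, the polynomial $\Phi=DP-3(\eta\lambda+\frac54t)N$ vanishes along the solution. So does $\Psi=D\dot\Phi=N\Phi_\lambda+\rho D(\Phi_t+\lambda\Phi_\rho)$. At $\rho=0$,
\[
\Phi=\tfrac1{16}S\,[\,t(8\lambda^2-7)-8\eta\lambda(\lambda^2-2)\,],\qquad\Psi=S(\lambda^2+\tfrac14)\Phi_\lambda .
\]
The degree of $\Phi$ in $\lambda$ does not drop at $\rho=0$. For large $t$, its roots there are real and simple: two lie near $\pm\sqrt{7/8}$, and if $\eta\ne0$ a third lies near $t/\eta$. None is a root of $\Psi$. So the resultant of $\Phi$ and $\Psi$ in $\lambda$ is a nonzero polynomial in $(t,\rho)$, and it vanishes along the solution.

\subsubsection*{3) Behavior at infinity}\mbox{}

Continue $\rho$ analytically to $t=\infty$. Equations \eqref{e0}--\eqref{e2} persist, and the Puiseux series gives $\rho\sim ct^a$ with $c\ne0$ and $a$ rational.
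\begin{itemize}
\item If $a<1$, the term $S/4$ dominates \eqref{e1} and cannot cancel.
\item If $a=1$, then $m=\rho\rho''\to0$. But \eqref{e0} gives $tm'/m\to6$, so $m$ grows like $t^6$.
\item If $a>1$, combine \eqref{e1} and \eqref{e2} into
\[
(\lambda S-\tfrac{15}4t\rho)m=\lambda N-\rho P=S\lambda^3-2t\rho\lambda^2-\tfrac{21}4\rho^2\lambda+\tfrac14S\lambda-\tfrac12t\rho .
\]
The terms of order $t^{3a-1}$ give $a(a-1)(a-\frac{15}4)=a^3-2a^2-\frac{21}4a$, so $a=36/11$. If $\eta\ne0$, the leading terms of \eqref{e1} then give $3a(a-1)=\frac52a^2$, so $a=6$. If $\eta=0$, they give $a(a-1)=a^2+\frac94a+3$, so $a<0$.
\end{itemize}
Each case is contradictory. This proves Lemma~\ref{local}. \hfill$\square$

\subsection*{Appendix E: Proofs for the Two General Motions}

\subsubsection*{1) Proof of Theorem~\ref{ex}}\mbox{}

We construct complex solutions and take real and imaginary parts. Let $\lambda\in\{0,i\nu\}$, and let $\epsilon_j$ satisfy $\nu n_j\times\epsilon_j=\lambda\epsilon_j$. Take $b_j,c_j\in\mathbb C\epsilon_j$ and $\theta=se^{\lambda\tau}G\theta_0$. Since $R_j\epsilon_j=e^{\lambda\tau}G\epsilon_j$, equations \eqref{n1}--\eqref{n2} become
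\begin{gather*}
(\gamma+\lambda)\theta_0+z\times\theta_0=b_1-b_2,\qquad\Gamma+\theta_0\times f_0=c_2-c_1,\\
\Gamma:=(\lambda b_1+z\times b_1)\times u_0+2b_1\times(\gamma u_0+z\times u_0).
\end{gather*}
Suitable $c_1,c_2$ exist exactly when $k\cdot\Gamma+k\cdot(\theta_0\times f_0)=0$, where $k\ne0$ annihilates $\epsilon_1$ and $\epsilon_2$ under the bilinear product. Table~\ref{tab2} lists solutions, each of which can be checked by substitution. For the spiral, add the solution $\theta\equiv z$ with all bias errors zero.

\begin{table}[ht]
\caption{Null Vectors of the Rolling Circles (Top) and the Spiral (Bottom)}\label{tab2}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$b_1$&$b_2$&$\theta_0$&$k\cdot\Gamma$&$k\cdot(\theta_0\times f_0)$\\\hline\hline
\multicolumn{5}{|l|}{$\lambda=0$:\quad $\epsilon_1=(1,0,0)$,\quad $\epsilon_2=(-8,15,0)$,\quad $k=(0,0,1)$}\\\hline
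$0$&$0$&$(0,0,1)$&$0$&$0$\\
$0$&$\epsilon_2$&$(-15,-8,0)$&$0$&$0$\\
$\epsilon_1$&$0$&$(0,-1,0)$&$60$&$-60$\\\hline
\multicolumn{5}{|l|}{$\lambda=4i/5$:\quad $\epsilon_1=(0,1,-i)$,\quad $\epsilon_2=(-15,-8,-17i)$,\quad $k=(-5,3,-3i)$}\\\hline
$0$&$-\frac{36}5\epsilon_2$&$(-160-240i,\ 300-128i,\ -153)$&$0$&$0$\\
$\frac{36}5\epsilon_1$&$0$&$(20,\ 16i,\ -9)$&$-2880+2160i$&$2880-2160i$\\\hline\hline
\multicolumn{5}{|l|}{$\lambda=0$:\quad $\epsilon_1=(1,0,0)$,\quad $\epsilon_2=(0,0,1)$,\quad $k=(0,1,0)$}\\\hline
$0$&$\epsilon_2$&$(0,0,-1)$&$0$&$0$\\
$2\epsilon_1$&$0$&$(1,-1,0)$&$20$&$-20$\\\hline
\multicolumn{5}{|l|}{$\lambda=i$:\quad $\epsilon_1=(0,1,-i)$,\quad $\epsilon_2=(1,i,0)$,\quad $k=(1,i,1)$}\\\hline
$0$&$\epsilon_2$&$(-1,-i,0)$&$0$&$0$\\
$10\epsilon_1$&$0$&$(2-4i,\ 6-2i,\ -5-5i)$&$-40+80i$&$40-80i$\\\hline
\end{tabular}
\end{table}

For each agent, the real eigenvector and the real and imaginary parts of the complex one span $\R^3$. Hence $(b_1,b_2)$ takes every value in $\R^6$. The solution with $\theta\equiv z$ and $b_1=b_2=0$ is a seventh independent one. The bound $d\le7$ completes the proof. \hfill$\square$

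\subsubsection*{2) Proof of Proposition~\ref{cons}}\mbox{}

Let $Q$ be a rotation about $z$ with $Qn_2\nparallel n_1$, which excludes two angles. Since $Qf_0-f_0$ is horizontal, there are scalars $k_1,k_2$ with
\[
\tilde f_0:=Q(f_0-k_2n_2)=f_0-k_1n_1 .
\]
Consider the motion $(R_1,QR_2,u,G\tilde f_0)$, with the accelerometer bias of IMU $j$ increased by $k_jn_j$. The gyroscope readings and $p$ are unchanged. Because $Q$ commutes with $G$ and $R_j^TGn_j=n_j$,
\[
R_1^T(G\tilde f_0-u'')+k_1n_1=R_1^T(f-u''),\qquad(QR_2)^TG\tilde f_0+k_2n_2=R_2^Tf .
\]
So the accelerometer readings are unchanged too. This proves the first claim.

For the second, we use Le Cam's two-point method~\cite{tsy}. By Theorem~\ref{ex}, some null direction changes the chosen combination at unit rate. Move the initial state by $\varepsilon$ along it, keeping the IMU readings fixed. The stacked noise-free outputs change by at most $K\varepsilon^2$ for some $K>0$. For $\varepsilon=\sqrt{\sigma/K}$, the two Gaussian laws have total variation distance at most $1/2$. Under one of them, any estimator errs by at least $\varepsilon/2$ with probability at least $1/4$. Its root mean square error is then at least $\varepsilon/4$. \hfill$\square$

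\end{document}
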